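# From Consistency to Optimality: Learning Graph Controllable Embeddings along One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph controllable embedding (GCE) represents the next-state law of each object in a network as a sum of linear operators applied to the features of its neighbors. The guarantee of Cheng et al. (2025) for this model is consistency from i.i.d. data, with no rate. We replace it with a finite-sample minimax theorem. For arbitrary bounded features and every query input, we give an estimator whose error is bounded by a modulus of continuity of the conditional input laws. The data may be one trajectory under unknown feedback, and no mixing, eigenvalue decay or Hilbert–Schmidt condition is needed. A lower bound for i.i.d. data matches this bound up to a constant that is independent of the input features and the graph. We then determine the cost of the degree. With $N$ objects of degree $d$ and $T$ well-excited transitions, consistency at an arbitrary prescribed input is possible exactly when $d\log N=o(T)$, and consistency over all inputs at once exactly when $d^2+d\log N=o(T)$. For Sobolev kernels we find both sample complexities up to constants.

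## 1 Introduction

A controller queries its model at inputs of its own choosing, and the model is usually learned from data that another controller produced. A guarantee for control should therefore hold at individual inputs, tolerate feedback, and scale well with the network. Theorem 1 of Cheng et al. (2025) takes a first step. It asserts that, for a fixed graph and i.i.d. samples, the estimated GCE and the associated conditional distribution converge at any input.

**Conditional Mean Embeddings.** These embeddings were introduced for dynamical systems by Song et al. (2009). Li et al. (2022, 2024) prove optimal i.i.d. rates in $L^2$ and interpolation norms under spectral and source conditions. Mohammadi et al. (2026) give pointwise bounds under a source condition. Kachaiev et al. (2026) treat one trajectory of a uniformly ergodic autonomous chain. For additive regression with many components, minimax rates are known in mean square (Raskutti et al., 2012; Yuan and Zhou, 2016; Ferrere et al., 2026).

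**Pointwise Estimation.** The difficulty of estimating a linear functional is governed by a modulus of continuity (Donoho, 1994). The closest result to ours is that of Mou et al. (2023). They attain this modulus in mean square for a scalar response in one reproducing kernel Hilbert space (RKHS), with i.i.d. data and regularity conditions on the kernel.

**Adaptive Data.** Self-normalized bounds permit feedback but contain a dimension or information-gain factor (Abbasi-Yadkori et al., 2011; Chowdhury and Oliveira, 2023). Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptivity has a real price for bounds of this kind, which are expressed through the realized inputs. Online debiasing uses predictable weights to correct for feedback in finite-dimensional linear models (Deshpande et al., 2018, 2019; Khamaru et al., 2021).

Three issues remain for GCE.

(1) *The estimator.* The proof of Cheng et al. regresses the output on each neighbor separately and adds the fits. This is not consistent in general. Take finite input spaces, indicator features, a design of full support, and an output independent of the inputs with embedding $\bar\mu\ne0$. The additive model holds, but each of the $d$ fits tends to $\bar\mu$, so their sum tends to $d\bar\mu$.

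(2) *Feedback.* The results above do not give the optimal pointwise error from a controlled trajectory.

(3) *Scale.* They also do not determine how that error depends on the degree.

Our contributions are as follows.

(1) **Optimal error under feedback.** One estimator, whose only parameter is the confidence level, is minimax for every class of conditional input laws (Theorems 1 and 2).

(2) **Exact scope of consistency.** We obtain almost sure convergence at every identifiable input, and show that consistency is impossible at all other inputs (Corollary 1).

(3) **Degree laws.** For every nontrivial kernel, pointwise accuracy costs order $d$ samples and uniform accuracy costs order $d^2$ (Theorem 3).

## 2 Preliminaries

**Notation and Setup.** There are $N$ objects. Object $i$ has inclusive neighborhood $\mathcal E(i)$, of size $d_i$. At time $t$, object $j$ has input $X_t^j=(H_t^j,A_t^j)$, consisting of its history and action, and output $O_t^j$. We write $X_t=(X_t^j)_j$ and $O_t=(O_t^j)_j$. All input and output spaces are compact metric spaces.

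The input features $\phi_j(x)$ are continuous, take values in separable Hilbert spaces $\mathcal H_j$, and have norm at most $1$. In the tensor form of GCE, $\phi_j(x)=\phi_{\mathbb H}(h^j)\otimes\phi_{\mathbb A}(a^j)$; concatenated features are equally allowed. We add an intercept $\phi_0\equiv1$ and put $\mathcal E_0(i)=\mathcal E(i)\cup\{0\}$. The output feature $\psi$ is continuous and characteristic, with $\|\psi\|\le1$. Let $\Delta=\frac12\max_{o,o'}\|\psi(o)-\psi(o')\|$, which we assume positive.

For $f\in\mathcal K_i=\bigoplus_{j\in\mathcal E_0(i)}\mathcal H_j$, write

$$|f|_q=\Big(\sum_j\|f_j\|^q\Big)^{1/q},\qquad f(x)=\sum_j\langle f_j,\phi_j(x)\rangle,\qquad \|f\|_P^2=\int f(x)^2\,dP(x).$$

The vector $(\phi_j(x))_{j\in\mathcal E_0(i)}\in\mathcal K_i$ is denoted by $\phi(x)$.

**Definition 1 (GCE Process).** The sequence $(X_t,O_t)$ is a GCE process if, given $X_1,O_1,\dots,X_{t-1},O_{t-1},X_t$, each $O_t^i$ has law $\Pi_i(\cdot\mid X_t)$, where for all $x$

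$$\mu_i(x):=\int\psi\,d\Pi_i(\cdot\mid x)=\sum_{j\in\mathcal E_0(i)}\mathcal C_{ij}\phi_j(x),\qquad \sum_j\|\mathcal C_{ij}\|_{\rm op}\le L. \tag{1}$$

Its *conditional design* $P_t$ is the law of $X_t$ given $X_1,\dots,X_{t-1}$.

The definition includes i.i.d. transitions, for which $P_t=P$. It also includes closed-loop trajectories with $H_t=O_{t-1}$ and any causal controller. The intercept only enlarges the model of Cheng et al. It is used in the lower bounds, and can be absorbed by increasing $L$ whenever a neighbor's RKHS contains the constants. Convex combinations of single-neighbor models of norm at most $L$ satisfy (1) at every degree.

**Problem Formulation.** Fix $L\ge3/2$, $0<\delta\le1/10$ and a set $\mathcal P$ of input laws. Let $\mathcal R_T(x;\mathcal P)$ be the infimum of all $\epsilon$ for which some estimator based on $T$ transitions satisfies

$$\Pr\Big(\max_i\|\hat\mu_i(x)-\mu_i(x)\|>\epsilon\Big)\le\delta$$

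for every GCE process with $P_t\in\mathcal P$ almost surely for all $t$. Define $\mathcal R_T^{\rm unif}(\mathcal P)$ in the same way, with a supremum over $x$ inside the probability. Both quantities will be described through the modulus

$$\Omega_i(P,x,\rho)=\sup\{f(x): f\in\mathcal K_i,\ |f|_1\le1,\ \|f\|_P\le\rho\}.$$

It measures how large a model function can be at $x$ while remaining small under $P$.

## 3 Framework of Optimal Estimation for GCE

We first construct the estimator and bound its error. We then prove that the bound is optimal, and finally evaluate it on graphs of growing degree. Proofs are in Appendix A.

### 3.1 Foundation: Estimator and Error Bound

Fix an object $i$, a query $x$ and a number $u\ge\max\{2,\log(d_i+1)\}$. For $S\in\mathcal K_i$, define

$$J(S)_j=\big(\|S_j\|/|S|_u\big)^{u-2}S_j,\qquad J(0)=0.$$

Starting from $S_0=0$, compute

$$w_t=\frac{\langle J(S_{t-1}),\phi(X_t)\rangle}{32u},\qquad S_t=S_{t-1}+\phi(x)-w_t\phi(X_t),\qquad \tilde\mu_i(x)=\frac1T\sum_{t=1}^Tw_t\psi(O_t^i). \tag{2}$$

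Let $\hat\mu_i(x)$ be the projection of $\tilde\mu_i(x)$ onto the compact convex set of embeddings of probability laws. It is the embedding of a unique law $\hat\Pi_i(\cdot\mid x)$.

The vector $S_t$ is the accumulated mismatch between the query and the weighted inputs. Choosing weights to reduce such a mismatch is the idea of balancing estimators (Athey et al., 2018; Hirshberg and Wager, 2021). Making the weights predictable is the idea of Deshpande et al. (2018). The map $J$ comes from the $p$-norm algorithm (Grove et al., 2001), and we use it in the manner of Blackwell (1956). With a Euclidean potential, (2) would be averaged stochastic gradient descent run backwards through the data, a device related to Jain et al. (2021). Our contribution is to show that this recursion attains the modulus without knowing it.

**Theorem 1 (Finite-Sample Convergence of GCE).** *For every GCE process, every $T\ge1$ and every $\epsilon>0$,*

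$$\Pr\left(\|\hat\mu_i(x)-\mu_i(x)\|>(16L+8)\,\epsilon\ \ \text{and}\ \ \frac1T\sum_{t=1}^T\Omega_i\big(P_t,x,\sqrt{u/T}\big)^2\le\epsilon^2\right)\le3e^{-u}.$$

The estimator uses none of $L$, $\epsilon$ or $P_t$. Taking $u=\log(3N/\delta)$ covers all objects with total failure probability $\delta$. If the inputs become sufficiently random only after several steps, the theorem can be applied to a regularly spaced subsequence, which is again a GCE process.

### 3.2 Optimality: Lower Bounds and Consistency

**Theorem 2 (Minimax Error).** *For every $P\in\mathcal P$, every $x$ and every nonempty $I\subseteq[N]$,*

$$\mathcal R_T(x;\mathcal P)\ge\frac\Delta4\min_{i\in I}\Omega_i\Big(P,x,\sqrt{\log(|I|/\delta)/T}\Big). \tag{3}$$

*This holds already for i.i.d. data with $P$ known. Consequently, if $\delta\le1/(3N)$ and*

$$\Omega^*=\sup_{P\in\mathcal P}\max_i\Omega_i\big(P,x,\sqrt{\log(1/\delta)/T}\big),$$

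*then*

$$\frac\Delta4\,\Omega^*\le\mathcal R_T(x;\mathcal P)\le\sqrt2\,(16L+8)\,\Omega^*. \tag{4}$$

Thus an unknown controller that selects conditional designs from $\mathcal P$ is, up to a constant, no worse than i.i.d. sampling from the least favorable known member of $\mathcal P$. Taking $\mathcal P=\{P\}$ gives the minimax error of each individual design.

**Corollary 1 (Exact Scope of Consistency).** *Fix the graph, a law $P$ and $\gamma>0$. Suppose that $P_t\ge\gamma P$ for all $t$, and take $u=2\log T$ for large $T$.*

*(a) If $\Omega_i(P,x,0)=0$, then almost surely $\hat\mu_i(x)\to\mu_i(x)$ and $\hat\Pi_i(\cdot\mid x)\to\Pi_i(\cdot\mid x)$ weakly. This applies to every $x$ in the support of $P$.*

*(b) If $\Omega_i(P,x,0)>0$, no estimator is consistent at $x$ for all models, even with i.i.d. inputs from $P$.*

The requirement $u\ge\log(d_i+1)$ is necessary in general, even for a single object.

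**Proposition 1 (Price of an Unknown Design).** *Let $D$ be sufficiently large and $\log D\le T\le\sqrt D$. There are features, a query $x$, an object $1$ of degree $D+1$, and a class $\mathcal P$ such that $\Omega_1(P,x,\rho)\le2\rho$ for all $P\in\mathcal P$ and all $\rho$. Yet every estimator of $\mu_1(x)$ has error at least $\frac{\Delta}{64}\sqrt{(\log D)/T}$, with probability at least $1/3$, under some i.i.d. GCE process with design in $\mathcal P$.*

### 3.3 Comparison of Guarantees: Degree and Sample Complexity

Now suppose that every object has degree $d$, and that $\phi_j(x)=\varphi(x^j)$ for a common feature $\varphi$ on a common input space. Write $g(z)=\langle g,\varphi(z)\rangle$ and $\operatorname{osc}g=\max g-\min g$. Given a reference law $Q$ on that space, define the single-neighbor modulus

$$\omega(r)=\sup\{\operatorname{osc}g:\|g\|\le1,\ \operatorname{Var}_Qg\le r^2\}.$$

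For $0<\gamma\le1$, let $\mathcal P_\gamma$ consist of the laws $P$ that satisfy the excitation condition

$$\|f\|_P^2\ge\gamma\sum_{j\in\mathcal E(i)}\operatorname{Var}_Qf_j\qquad\text{for all }i\text{ and all }f\in\mathcal K_i. \tag{5}$$

Condition (5) arises in closed loop with a constant that does not depend on $d$. Let $Q=Q_H\otimes Q_A$. Suppose that, given the earlier inputs, the histories $H_t^j$ are independent with laws at least $\gamma_1Q_H$. Suppose also that, on an independent coin flip of probability $\gamma_2$, the controller draws all actions independently from $Q_A$; otherwise it acts arbitrarily. Then $P_t\ge\gamma_2\bigotimes_jQ_t^j$ with $Q_t^j\ge\gamma_1Q$. Variances add under a product law, so (5) holds with $\gamma=\gamma_1\gamma_2$.

Let $\mathcal N(\eta)$ be the smallest size of an $\eta$-net contained in the range of $\varphi$, and put

$$\ell=\log(N/\delta),\qquad \Gamma(v)=\min\{1,\sqrt{v/T}\}+\omega\big(\sqrt{dv/T}\big).$$

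**Theorem 3 (Degree Laws).** *For every $\eta>0$, with constants depending only on $L,\Delta,\gamma$,*

$$\sup_x\mathcal R_T(x;\mathcal P_\gamma)\asymp\Gamma(\ell), \tag{6}$$

$$\Gamma(\ell)+\omega\big(d/\sqrt T\big)\ \lesssim\ \mathcal R_T^{\rm unif}(\mathcal P_\gamma)\ \lesssim\ \eta+\Gamma\big(\ell+d\log\mathcal N(\eta)\big). \tag{7}$$

*In particular, fix a nonconstant $\varphi$ and a law $Q$ of full support, and let $N,d,\delta$ vary with $T$. The pointwise error in (6) tends to zero if and only if $d\ell=o(T)$. The uniform error in (7) tends to zero if and only if $d(d+\ell)=o(T)$.*

For Sobolev kernels, the covering term in (7) is also sharp.

**Corollary 2 (Sobolev Kernels).** *Let $Q$ be uniform on $[0,1]^p$. Let the RKHS of $\varphi$ be $H^s([0,1]^p)$, with an equivalent norm and $s>p/2$. For $\epsilon\le\epsilon_0$, the numbers of transitions that are necessary and sufficient for pointwise and uniform error $\epsilon$ over $\mathcal P_\gamma$ are*

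$$T_{\rm point}\asymp d\log\frac N\delta\cdot\epsilon^{-\frac{4s}{2s-p}},\qquad T_{\rm unif}\asymp d\Big(d\log\frac1\epsilon+\log\frac N\delta\Big)\epsilon^{-\frac{4s}{2s-p}}.$$

*The constants and $\epsilon_0$ depend only on $L,\Delta,\gamma$ and the kernel.*

Table 1 compares these results with the closest guarantees.

**Table 1: Comparison of guarantees.**

| Result | Data | Error | Lower bound matched | Sharp in degree |
|---|---|---|---|---|
| Cheng et al. (2025) | i.i.d. | pointwise, no rate | no | no |
| Li et al. (2022, 2024) | i.i.d. | interpolation norms | over spectral classes | not studied |
| Mou et al. (2023) | i.i.d., scalar | pointwise | per design, regular kernels | not studied |
| This paper | controlled trajectory | pointwise and uniform | per design, all bounded features (pointwise) | yes |

## 4 Implementation

**Kernel Form.** We have $S_{t,j}=t\phi_j(x)-\sum_{s\le t}w_s\phi_j(X_s)$, so (2) needs only inner products. The weights for one object and one query take $O(d_iT^2)$ kernel evaluations. With explicit $q$-dimensional features they take one pass and $O(d_iqT)$ operations. No matrix is inverted.

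**Uniform Estimation.** To attain (7), round each neighbor's input to an $\eta$-net and run (2) at the rounded query with $u=\log(3N\mathcal N(\eta)^d/\delta)$. Only the queries that are actually made need to be computed.

## 5 Conclusion

We have turned the consistency statement for GCE into a minimax theorem that holds along controlled trajectories, and have identified the dependence on the degree. Some limitations remain. The features must be fixed in advance. The bound relies on conditional randomness in the inputs and may be uninformative for deterministic input sequences. The estimator is computed per query and does not directly return a linear operator. We do not optimize the dependence on $L$, and for general kernels the two sides of (7) differ by the covering term.

## Appendix A. Theoretical Analysis

Lemmas 1–4 are stated in Appendix B.

### A.1 Proof of Theorem 1

We drop the index $i$. Put $\rho=\sqrt{u/T}$, $\epsilon_t=\Omega(P_t,x,\rho)$ and $E=\{\sum_t\epsilon_t^2\le T\epsilon^2\}$. The error never exceeds $2$, so we may assume that $\epsilon<1$ and that $E$ is nonempty. Lemma 1(a) then gives $\rho\le\epsilon$, that is, $u\le\epsilon^2T$. Set $R=16\epsilon T$.

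**Step 1: Error decomposition.** Let $\xi_t=\psi(O_t)-\mu(X_t)$. By (1) and (2),

$$T\big(\tilde\mu(x)-\mu(x)\big)=\sum_tw_t\xi_t-\sum_j\mathcal C_jS_{T,j}.$$

Projection does not increase the distance to $\mu(x)$. Hence

$$T\|\hat\mu(x)-\mu(x)\|\le\Big\|\sum_tw_t\xi_t\Big\|+L|S_T|_u. \tag{8}$$

**Step 2: A one-step inequality.** Let $V(S)=\frac12|S|_u^2$ and $J_t=J(S_{t-1})$, so that $J_t(X_t)=32uw_t$. By Lemma 2(a),

$$|\phi(x)-w_t\phi(X_t)|_u^2\le e^2(1+|w_t|)^2\le16(1+w_t^2).$$

Lemma 2(c) therefore gives

$$V(S_t)\le V(S_{t-1})+J_t(x)-24uw_t^2+8u.$$

Let $v_t=\mathbb E[w_t^2\mid X_1,\dots,X_{t-1}]$. Since $J_t$ depends only on $X_1,\dots,X_{t-1}$, we have $\|J_t\|_{P_t}=32u\sqrt{v_t}$. By Lemmas 1(b) and 2(b), followed by the arithmetic–geometric mean inequality,

$$J_t(x)\le e\,\epsilon_t|S_{t-1}|_u+\frac{32u\,\epsilon_t\sqrt{v_t}}{\rho}\le e\,\epsilon_t|S_{t-1}|_u+8uv_t+32T\epsilon_t^2.$$

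Combining the last two displays,

$$V(S_t)-V(S_{t-1})+8uw_t^2\le e\,\epsilon_t|S_{t-1}|_u+32T\epsilon_t^2+8u+8u(v_t-2w_t^2). \tag{9}$$

**Step 3: Control of the mismatch and the weights.** Let $\tau$ be the first $t\le T$ with $|S_t|_u>R$, and let $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined by $X_1,\dots,X_{t-1}$. On it, Lemma 2(b) gives $|w_t|\le B:=eR/(32u)$.

Thus $Z_t=\mathbf 1\{t\le\tau\}w_t^2/B^2$ lies in $[0,1]$. Write $\bar Z_t=\mathbb E[Z_t\mid X_1,\dots,X_{t-1}]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\sum_t(\bar Z_t/2-Z_t)\le1$. By Markov's inequality, with probability at least $1-e^{-u}$,

$$8u\sum_{t\le\tau}(v_t-2w_t^2)\le16u^2B^2\le R^2/8. \tag{10}$$

Suppose that $E$ and (10) both hold. Sum (9) over $t\le\tau$, using $|S_{t-1}|_u\le R$, $\sum_t\epsilon_t\le\epsilon T$ and $u\le\epsilon^2T$. This gives

$$\frac12|S_\tau|_u^2+8u\sum_{t\le\tau}w_t^2\le\Big(\frac e{16}+\frac{40}{256}+\frac18\Big)R^2<\frac{R^2}2.$$

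So $|S_\tau|_u<R$, which forces $\tau=T$. We conclude that

$$|S_T|_u\le R,\qquad\sum_{t\le T}w_t^2\le\frac{R^2}{16u}. \tag{11}$$

**Step 4: Control of the noise.** Define

$$\bar w_t=w_t\,\mathbf 1\Big\{t\le\tau,\ \sum_{s\le t}w_s^2\le R^2/(16u)\Big\}.$$

This is a function of $X_1,\dots,X_t$. Given $X_1,O_1,\dots,X_t$, the noise $\xi_t$ has mean zero and second moment at most $1$. Also $\|\xi_t\|\le2$. Hence the $\bar w_t\xi_t$ are martingale differences to which Lemma 3 applies with $a=3R/(16u)\ge2B$ and $b^2=R^2/(16u)$. Taking $r=R/2$ gives

$$\Pr\Big(\Big\|\sum_t\bar w_t\xi_t\Big\|\ge R/2\Big)\le2e^{-4u/3}.$$

When $E$ and (10) hold, Step 3 shows that $\bar w_t=w_t$ for all $t$. So on $E$, outside an event of probability at most $3e^{-u}$, (8) and (11) bound the error by $(L+\frac12)R/T=(16L+8)\epsilon$. ∎

### A.2 Proof of Theorem 2

**Step 1: Binary models.** Choose $o_\pm$ with $\|\psi(o_+)-\psi(o_-)\|=2\Delta$. For $|f|_1\le1$, define

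$$\Pi_f(\{o_\pm\}\mid x)=\frac12\pm\frac{f(x)}4.$$

The embedding of this law is

$$\mu_f(x)=\tfrac12\big(\psi(o_+)+\psi(o_-)\big)+\tfrac14f(x)\big(\psi(o_+)-\psi(o_-)\big).$$

It satisfies (1) with $L=3/2$, and

$$\|\mu_f(x)-\mu_{f'}(x)\|=\tfrac\Delta2|f(x)-f'(x)|. \tag{12}$$

Let the inputs be i.i.d. from $P$, and let the outputs be conditionally independent across objects. All output probabilities lie in $[1/4,3/4]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that, if one object's function changes from $f'$ to $f$, the laws of the data satisfy

$$\mathrm{KL}\le\tfrac T3\|f-f'\|_P^2. \tag{13}$$

**Step 2: Testing.** Let $\rho^2=\log(|I|/\delta)/T$. For $i\in I$, let $f^i$ attain $\Omega_i(P,x,\rho)$. In the reference model, every object uses $f=0$. In model $i$, object $i$ uses $f^i$ instead.

By (13), each divergence from the reference model is at most $\frac13\log(|I|/\delta)$. By (12), the targets are pairwise at least $\frac\Delta2\min_{i\in I}\Omega_i(P,x,\rho)$ apart in the maximum over objects. Lemma 4 proves (3).

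**Step 3: Matching the bounds.** Singletons $I$ give the left side of (4). For the right side, use Theorem 1 with $u=\log(3N/\delta)\le2\log(1/\delta)$, a union bound over objects, and Lemma 1(a). ∎

### A.3 Proof of Corollary 1

(a) Since $P_t\ge\gamma P$, we have $\Omega_i(P_t,x,\rho)\le\Omega_i(P,x,\rho/\sqrt\gamma)$. By Lemma 1(c), this tends to zero with $\rho$. The failure probabilities $3T^{-2}$ in Theorem 1 are summable, so the embeddings converge almost surely.

The embedding map is a continuous injection on the compact space of probability laws, and hence a homeomorphism onto its image. This gives weak convergence. Finally, a continuous $f$ with $\|f\|_P=0$ vanishes on the support of $P$.

(b) Choose $f$ with $|f|_1\le1$, $\|f\|_P=0$ and $f(x)>0$. The models $\Pi_f$ and $\Pi_0$ generate the same data law, but their targets differ by (12). ∎

### A.4 Proof of Proposition 1

We adapt the joint perturbation of design and regression function used by Cai and Guo (2017).

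**Step 1: Construction.** Write the input as $(Y,Z_1,\dots,Z_D)\in[-1,1]^{D+1}$, use the coordinates as features, and take $x=(1,0,\dots,0)$. Let $\sigma=\pm1$ record whether object $1$ outputs $o_+$ or $o_-$. All other objects output independent fair coins. Under the reference model, $Y,Z_1,\dots,Z_D,\sigma$ are independent uniform signs.

Let $k=\lceil\sqrt{T/\log D}\rceil$. For large $D$ we have $k^2\le\sqrt D$. For each $k$-element set $U\subseteq[D]$, put

$$g_U=\frac1{4k}\sum_{j\in U}Z_j,\qquad \beta=\mathbb Eg_U^2=\frac1{16k}\ge\frac1{32}\sqrt{\frac{\log D}T}.$$

In model $U$, the inputs have density $1+Yg_U$ with respect to the uniform law on signs. The output follows $\Pi_f$ with $f=2(g_U-\beta Y)$, which satisfies $|f|_1\le1$. By (12), the target lies at distance $\Delta\beta$ from the reference target.

Let $\mathcal P$ consist of these designs and the uniform one. Each has density at least $3/4$. So for any $f$ with intercept $f_0$ and $Y$-coefficient $f_1$,

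$$f(x)^2\le2(f_0^2+f_1^2)\le\tfrac83\|f\|_P^2.$$

This proves the bound on the modulus.

**Step 2: Indistinguishability.** The likelihood ratio of one observation is

$$\Lambda_U=1+Yg_U+(1-\beta)\sigma g_U+\sigma Y(g_U^2-\beta).$$

Let $r=|U\cap U'|$. Under the reference model, orthogonality gives

$$\mathbb E\Lambda_U\Lambda_{U'}=1+\big(1+(1-\beta)^2\big)\frac r{16k^2}+\frac{2r(r-1)}{256k^4}\le e^{r/(4k^2)}.$$

Now draw $U$ and $U'$ independently and uniformly. A given $j$-element set lies in $U'$ with probability at most $(k/D)^j$, so $\mathbb E(1+a)^r\le(1+ak/D)^k$ for $a\ge0$. The $\chi^2$ divergence of the $T$-sample mixture from the reference law therefore satisfies

$$1+\chi^2\le\mathbb E D^{r/4}\le\exp(k^2D^{-3/4})\le\exp(D^{-1/4}).$$

For large $D$, the total variation distance is at most $1/3$. Hence every estimator errs by at least $\Delta\beta/2$, with probability at least $1/3$, under the reference model or under some model $U$. ∎

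### A.5 Proof of Theorem 3

Write $\operatorname{sd}g=(\operatorname{Var}_Qg)^{1/2}$. By scaling, $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, and

$$\operatorname{osc}g\le\omega(r)\big(\|g\|+\operatorname{sd}g/r\big).$$

**Step 1: Upper bounds.** Let $P\in\mathcal P_\gamma$, $|f|_1\le1$ and $\|f\|_P\le\rho$. By (5) and Cauchy–Schwarz, $\sum_j\operatorname{sd}f_j\le r:=\rho\sqrt{d/\gamma}$. Therefore

$$f(x)\le\int f\,dP+\sum_{j\in\mathcal E(i)}\operatorname{osc}f_j\le\rho+2\omega(r).$$

Since also $\Omega_i\le1$, we obtain $\Omega_i(P,x,\sqrt{v/T})\lesssim\Gamma(v)$ for all $v>0$. Theorem 1 with $u=\log(3N/\delta)\le2\ell$ gives the upper bound in (6).

For (7), use the rounded estimator of Section 4. Each object has at most $\mathcal N(\eta)^d$ rounded queries, and rounding changes $\mu_i$ by at most $L\eta$. A union bound over objects and rounded queries finishes the argument.

**Step 2: Pointwise lower bound.** Take $P=Q^{\otimes N}\in\mathcal P_\gamma$ and $\rho=\sqrt{\ell/T}$. Let $\|g\|\le1$ and $\operatorname{sd}g\le\sqrt d\,\rho$. Write $Qg=\int g\,dQ$. After changing the sign of $g$ if necessary, there is a point $z$ with $g(z)-Qg\ge\frac12\operatorname{osc}g$. The function

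$$f(x)=\frac1{2d}\sum_{j\in\mathcal E(i)}\big(g(x^j)-Qg\big)$$

satisfies $|f|_1\le1$, $\|f\|_P\le\rho$ and $f(z,\dots,z)\ge\frac14\operatorname{osc}g$. This holds for every $i$. Apply (3) with $I=[N]$ and take the supremum over $g$. Together with $\Omega_i\ge\min\{1,\rho\}$, this proves (6). It also gives the term $\Gamma(\ell)$ in (7).

**Step 3: Uniform lower bound.** Let $m\ge2$, and suppose that $g_1,\dots,g_m$ satisfy

$$\|g_a\|\le1,\qquad\operatorname{Var}_Qg_a\le\frac{d^2\log m}{3T},\qquad\operatorname{osc}(g_a-g_b)\ge\kappa\quad(a\ne b). \tag{14}$$

We show that $\mathcal R_T^{\rm unif}\ge\Delta\kappa/128$.

A Hamming ball of radius $d/8$ in $[m]^d$ has at most $2^{5d/8}m^{d/8}\le m^{3d/4}$ elements, because the binary entropy of $1/8$ is below $5/8$. A greedy choice therefore gives $n+1\ge m^{d/4}$ words at pairwise distance greater than $d/8$, with $n\ge1$.

Fix one object and label its neighbors $1,\dots,d$. To the word $\mathbf a$, assign the binary model with

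$$f_{\mathbf a}(x)=\frac1{2d}\sum_{j=1}^d\big(g_{a_j}(x^j)-Qg_{a_j}\big).$$

All other objects use $f=0$. The oscillation of an additive function on a product space is the sum of the oscillations of its terms. So distinct words satisfy $\sup_x|f_{\mathbf a}-f_{\mathbf b}|\ge\kappa/32$, and by (12) their targets are at least $\Delta\kappa/64$ apart.

Under $P=Q^{\otimes N}$ we have $\|f_{\mathbf a}-f_{\mathbf b}\|_P^2\le d\log m/(3T)$. By (13), all divergences are at most $\frac d9\log m$. This is below $\frac12\log(n/\delta)$, because $n/\delta\ge n+1\ge m^{d/4}$. Lemma 4 proves the claim.

Taking $m=2$ and $g_2=-g_1$ gives $\mathcal R_T^{\rm unif}\gtrsim\omega(d/\sqrt T)$, which completes (7).

**Step 4: Thresholds.** If $\varphi$ is nonconstant, then $\omega(r)>0$ for all $r>0$. If $Q$ has full support, then $\omega(r)\to0$ as $r\to0$. Indeed, the functions in the unit ball are bounded and equicontinuous, and a uniform limit of them with zero variance is constant. Both equivalences now follow from (6) and (7). In the upper bound of (7), let $T\to\infty$ first and then $\eta\to0$. ∎

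### A.6 Proof of Corollary 2

Put $\theta=1-p/(2s)$, so that $2/\theta=4s/(2s-p)$.

**Upper bounds.** Apply the standard interpolation inequality $\|g\|_\infty\le C\|g\|_{L^2}^\theta\|g\|_{H^s}^{1-\theta}$ to $g-Qg$. This gives $\omega(r)\le Cr^\theta$. The space $H^s$ embeds in a Hölder space, so $\varphi$ is Hölder continuous and $\log\mathcal N(\eta)\le C\log(e/\eta)$ for $\eta\le1$. Theorem 3, with $\eta$ a small multiple of $\epsilon$, gives both upper bounds.

**Lower bounds.** Let $h=1/k$ for an integer $k\ge2$, and divide the cube into $m=k^p$ cells with corners $z_a$. Fix a nonzero smooth function $b\ge0$ with compact support in $(0,1)^p$, and set

$$g_a(z)=c_0h^{s-p/2}\,b\big((z-z_a)/h\big).$$

For a small constant $c_0$, we have $\|g_a\|\le1$ and $\operatorname{Var}_Qg_a\le Ch^{2s}$. Both $\operatorname{osc}g_a$ and the oscillations of all pairwise differences are at least $ch^{s-p/2}$.

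Choose $h\asymp\epsilon^{1/(s-p/2)}$ so that $ch^{s-p/2}$ is at least a sufficiently large constant times $\epsilon$. This is possible for $\epsilon\le\epsilon_0$. Then $h^{2s}\asymp\epsilon^{2/\theta}$ and $\log m\asymp\log(1/\epsilon)$.

If $T\le c'd\ell h^{-2s}$, then $\omega(\sqrt{d\ell/T})\ge\operatorname{osc}g_1$, so by (6) both errors exceed $\epsilon$. If $T\le c'd^2h^{-2s}\log m$, then (14) holds, so the uniform error exceeds $\epsilon$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1 (Properties of the Modulus).** *Write $\Omega(\rho)=\Omega_i(P,x,\rho)$ and let $\rho>0$.*

*(a) $\Omega$ is nondecreasing, $\min\{1,\rho\}\le\Omega(\rho)\le1$, and $\Omega(c\rho)\le c\,\Omega(\rho)$ for $c\ge1$.*

*(b) $f(x)\le\Omega(\rho)\big(|f|_1+\|f\|_P/\rho\big)$ for every $f\in\mathcal K_i$.*

*(c) The supremum defining $\Omega$ is attained, and $\Omega(\rho)\to\Omega(0)$ as $\rho\to0$.*

*Proof.* Parts (a) and (b) follow from scaling, the bound $|f(x)|\le|f|_1$, and the presence of constant functions. The constraint sets are nested, bounded, closed and convex in a Hilbert space, and hence weakly compact. This gives attainment. As $\rho\to0$, any weak cluster point of maximizers is feasible for $\rho=0$, which proves (c). ∎

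The modulus is also the supremum of $f(x)/\max\{|f|_1,\|f\|_P/\rho\}$ over a countable dense set of nonzero $f$. So $\Omega_i(P_t,x,\rho)$ is measurable.

**Lemma 2 (Smoothness of the Potential).** *Let $u\ge\max\{2,\log(d_i+1)\}$ and $V(S)=\frac12|S|_u^2$. For $S,W\in\mathcal K_i$:*

*(a) $|S|_u\le e\max_j\|S_j\|$;*

*(b) $|J(S)|_1\le e|S|_u$;*

*(c) $V(S+W)\le V(S)+\langle J(S),W\rangle+\frac{u-1}2|W|_u^2$.*

*Proof.* These facts are standard. Parts (a) and (b) follow from Hölder's inequality and $(d_i+1)^{1/u}\le e$.

For (c), note that $J=\nabla V$, and put $F(r)=\sum_j\|S_j+rW_j\|^u$. If $F$ vanishes at some $r_0$, then $V(S+rW)=\frac12(r-r_0)^2|W|_u^2$ and the claim is immediate. Otherwise, differentiation and Hölder's inequality give

$$F''\le u(u-1)\sum_j\|S_j+rW_j\|^{u-2}\|W_j\|^2\le u(u-1)F^{1-2/u}|W|_u^2.$$

Since $y\mapsto y^{2/u}$ is concave,

$$\big(\tfrac12F^{2/u}\big)''\le\tfrac1uF^{2/u-1}F''\le(u-1)|W|_u^2.$$

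Taylor's formula finishes the proof. ∎

**Lemma 3 (Bernstein Form of Pinelis, 1994, Theorem 3.4).** *Let $\zeta_1,\dots,\zeta_T$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $\|\zeta_t\|\le a$ for all $t$ and $\sum_t\mathbb E_{t-1}\|\zeta_t\|^2\le b^2$. Then for every $r>0$,*

$$\Pr\Big(\Big\|\sum_t\zeta_t\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2(b^2+ar/3)}\Big).$$

**Lemma 4 (Testing Bound).** *Let $n\ge1$ and $\delta\le1/10$. Suppose that the data laws $M_0,\dots,M_n$ have targets at pairwise distance at least $2\epsilon^*$, and that $\mathrm{KL}(M_k\|M_0)\le\frac12\log(n/\delta)$ for all $k\ge1$. Then, for $\epsilon<\epsilon^*$, no estimator has error at most $\epsilon$ with probability at least $1-\delta$ under every $M_k$.*

*Proof.* This is the usual Fano-type argument. If such an estimator existed, its success events $E_0,\dots,E_n$ would be disjoint. Some $k\ge1$ would then satisfy $M_0(E_k)\le\delta/n$, while $M_k(E_k)\ge9/10$. By data processing,

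$$\mathrm{KL}(M_k\|M_0)\ge\tfrac9{10}\log(n/\delta)-\log2>\tfrac12\log(n/\delta),$$

where the last step uses $n/\delta\ge10$. This contradicts the hypothesis. ∎
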